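# Performance Guarantees for Minimax Classification under Concept Drift: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive minimax risk classifiers (AMRCs) come with bounds on their error probability at each time and on their total number of mistakes. The proof of these bounds by Álvarez, Mazuelas, and Lozano (2022) passes to a worst case over distributions and evaluates it with an imported duality theorem. However, that worst case is not needed. This paper derives all the bounds from one two-sided inequality, obtained by taking one expectation and comparing two values of the learning objective. The proof is self-contained and halves the deviation term in the mistake bound. In addition, we show that one intermediate comparison in the published statement is false as printed, and we prove it in corrected form. Every bound claimed there for the error probability or the number of mistakes is recovered.

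## 1. Introduction

Under concept drift, each instance-label pair comes from a different distribution, so past errors need not describe the present performance of a classifier. The AMRCs of Álvarez et al. (2022) address this difficulty by tracking the expectation of a feature mapping and using, at each time, a minimax risk classifier (MRC) for the current estimate. The main theorem of that work (its Theorem 1) bounds the error probability and the accumulated mistakes in two ways. One uses the minimax risk computed by the learner, and the other uses the minimax risk for the exact expectation.

Existing analyses of MRCs rest on strong duality. Mazuelas et al. (2020) obtain the learning problem from von Neumann's minimax theorem and Lagrange duality, and they also give a dual linear program for the worst-case error of an arbitrary rule. Álvarez et al. (2022) bound the error probability by its maximum over all distributions with the true mean vector. They then invoke that linear program, eliminate one of its variables, and evaluate the result at the learned parameter. Later works cover infinite instance sets and boosting by means of Fenchel duality (Mazuelas et al., 2023; Mazuelas & Álvarez, 2025).

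This paper gives a direct proof. The 0-1 loss of an MRC lies below an affine function of the features, and the expectation of such a function is already determined by the mean vector. Hence, there is nothing to maximize over. Our contributions are the following.

- We prove the guarantees for AMRCs without an auxiliary uncertainty set or a dual program, and we treat both regimes of the confidence vector with the same inequality.
- We show by a two-point example that the published theorem cannot be read as a chain of inequalities with its printed general constants, and we prove the chain with a smaller, signed constant.
- We verify in a few lines that the value of the learning problem is the minimax risk, so that no earlier result on MRCs is assumed.

Section 2 fixes the setting. Section 3 states the guarantees and compares the proof with earlier work, and Section 4 gives the counterexample. Appendix A contains the proof, and Appendix B verifies the minimax interpretation.

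**Notations:** vectors are written in bold; $|\mathbf v|$, $\preceq$, $\succeq$, and the product $\odot$ act component by component; $(a)_+=\max\{a,0\}$; $\mathbb 1\{\cdot\}$ is the indicator of an event; and $\mathbf e_i$ is the $i$-th coordinate vector.

## 2. Preliminaries

This section sets out the sequential problem and the classifiers, following the notation of Álvarez et al. (2022).

### 2.1. Problem formulation

Let $\mathcal X$ and $\mathcal Y$ be finite sets of instances and labels, and let $\Phi:\mathcal X\times\mathcal Y\to\mathbb R^m$ be any feature mapping. A rule $\mathrm h$ gives label $y$ to instance $x$ with probability $\mathrm h(y|x)$. Its expected 0-1 loss under a distribution $\mathrm p$ is $\ell(\mathrm h,\mathrm p)=1-\mathbb E_{\mathrm p}\{\mathrm h(y|x)\}$.

At time $t$, the learner holds a rule $\mathrm h_t$ determined by the past. Given the past, the pair $(x_t,y_t)$ has distribution $\mathrm p_t$, and the prediction $\hat y_t$ is drawn from $\mathrm h_t(\cdot|x_t)$ with fresh randomness. The conditional probability of a mistake is therefore $R(\mathrm h_t)=\ell(\mathrm h_t,\mathrm p_t)$. We write $\boldsymbol\tau_t=\mathbb E_{\mathrm p_t}\{\Phi(x,y)\}$ for the true mean vector. Nothing is assumed about how $\mathrm p_t$ changes.

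### 2.2. Minimax risk classifiers

For $\boldsymbol\mu\in\mathbb R^m$, define

$$
\varphi(\boldsymbol\mu)=\max_{x\in\mathcal X,\ \emptyset\ne\mathcal C\subseteq\mathcal Y}\ \frac{\sum_{y\in\mathcal C}\Phi(x,y)^\top\boldsymbol\mu-1}{|\mathcal C|}. \tag{1}
$$

The rule with parameter $\boldsymbol\mu$ is

$$
\mathrm h^{\boldsymbol\mu}(y|x)=\frac{\big(\Phi(x,y)^\top\boldsymbol\mu-\varphi(\boldsymbol\mu)\big)_+}{c_x}, \tag{2}
$$

where $c_x$ is the sum of the numerators over $y\in\mathcal Y$. If $c_x=0$, the label is chosen uniformly.

At time $t$, an AMRC uses the past to form an estimate $\widehat{\boldsymbol\tau}_t$ and a confidence vector $\boldsymbol\lambda_t\succeq\mathbf 0$. These define the uncertainty set

$$
\mathcal U_t=\{\mathrm p:\ |\mathbb E_{\mathrm p}\{\Phi(x,y)\}-\widehat{\boldsymbol\tau}_t|\preceq\boldsymbol\lambda_t\}.
$$

The learning objective and its counterpart for the exact mean vector are

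$$
\begin{aligned}
F_t(\boldsymbol\mu)&=1-\widehat{\boldsymbol\tau}_t^\top\boldsymbol\mu+\varphi(\boldsymbol\mu)+\boldsymbol\lambda_t^\top|\boldsymbol\mu|,\\
L_t(\boldsymbol\mu)&=1-\boldsymbol\tau_t^\top\boldsymbol\mu+\varphi(\boldsymbol\mu).
\end{aligned} \tag{3}
$$

Let $\boldsymbol\mu_t$ and $\boldsymbol\mu_t^\infty$ be minimizers of $F_t$ and $L_t$, respectively. The AMRC, its minimax risk, and the smallest minimax risk are

$$
\mathrm h_t=\mathrm h^{\boldsymbol\mu_t},\qquad R(\mathcal U_t)=F_t(\boldsymbol\mu_t),\qquad R_t^\infty=L_t(\boldsymbol\mu_t^\infty). \tag{4}
$$

The names come from the identity $F_t(\boldsymbol\mu_t)=\min_{\mathrm h}\max_{\mathrm p\in\mathcal U_t}\ell(\mathrm h,\mathrm p)$ and its special case $\widehat{\boldsymbol\tau}_t=\boldsymbol\tau_t$, $\boldsymbol\lambda_t=\mathbf 0$. Álvarez et al. (2022) take this identity from earlier work. Our proof of the guarantees uses only (1)–(4). Appendix B proves the identity, so the guarantees hold under either description of the minimax risks.

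## 3. Performance guarantees

The next theorem contains the instantaneous and the accumulated bounds.

**Theorem 1.** Let $\delta\in(0,1)$ and $\varepsilon=\sqrt{(T/2)\log(1/\delta)}$. For $t=1,\dots,T$, the AMRC satisfies

$$
R(\mathrm h_t)\le R(\mathcal U_t)+\alpha_t\le R_t^\infty+\beta_t, \tag{5}
$$

and, with probability at least $1-\delta$,

$$
\sum_{t=1}^T\mathbb 1\{\hat y_t\ne y_t\}\le\sum_{t=1}^T\big(R(\mathcal U_t)+\alpha_t\big)+\varepsilon\le\sum_{t=1}^T\big(R_t^\infty+\beta_t\big)+\varepsilon. \tag{6}
$$

At each time, either of the following choices may be used.

**(a)** For any $\boldsymbol\lambda_t\succeq\mathbf 0$,

$$
\begin{aligned}
\alpha_t&=(\widehat{\boldsymbol\tau}_t-\boldsymbol\tau_t)^\top\boldsymbol\mu_t-\boldsymbol\lambda_t^\top|\boldsymbol\mu_t|,\\
\beta_t&=\big(\|\boldsymbol\tau_t-\widehat{\boldsymbol\tau}_t\|_\infty+\|\boldsymbol\lambda_t\|_\infty\big)\|\boldsymbol\mu_t^\infty-\boldsymbol\mu_t\|_1.
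\end{aligned}
$$

Moreover,

$$
\alpha_t\le\bar\alpha_t:=\big\||\boldsymbol\tau_t-\widehat{\boldsymbol\tau}_t|-\boldsymbol\lambda_t\big\|_\infty\|\boldsymbol\mu_t\|_1, \tag{7}
$$

so the first inequalities in (5) and (6) also hold with $\bar\alpha_t$, on the same event.

**(b)** If $\boldsymbol\lambda_t\succeq|\boldsymbol\tau_t-\widehat{\boldsymbol\tau}_t|$,

$$
\alpha_t=0,\qquad\beta_t=2\|\boldsymbol\lambda_t\|_\infty\|\boldsymbol\mu_t^\infty\|_1.
$$

*Proof.* See Appendix A. ∎

Theorem 1 of Álvarez et al. (2022) has the same two values of $\beta_t$. It has $\bar\alpha_t$ in case (a), and $2\varepsilon=\sqrt{2T\log(1/\delta)}$ in place of $\varepsilon$. The theorem above therefore implies all of its bounds on $R(\mathrm h_t)$ and on the number of mistakes, as well as its full chains in case (b). Its only other assertion is the comparison $R(\mathcal U_t)+\bar\alpha_t\le R_t^\infty+\beta_t$ in case (a), together with its sum over time. Section 4 shows that this assertion is false.

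The proof reduces to the inequality

$$
R(\mathrm h_t)+g_t(\boldsymbol\mu_t)\ \le\ R(\mathcal U_t)\ \le\ R_t^\infty+g_t(\boldsymbol\mu_t^\infty), \tag{8}
$$

where

$$
g_t(\mathbf v)=F_t(\mathbf v)-L_t(\mathbf v)=(\boldsymbol\tau_t-\widehat{\boldsymbol\tau}_t)^\top\mathbf v+\boldsymbol\lambda_t^\top|\mathbf v|.
$$

The left side of (8) says that $R(\mathrm h_t)\le L_t(\boldsymbol\mu_t)$, and the right side says that $F_t(\boldsymbol\mu_t)\le F_t(\boldsymbol\mu_t^\infty)$. All the constants are estimates of the explicit function $g_t$. Table 1 shows which steps of the original proof disappear.

*Table 1. Steps in the two proofs.*

| Step | Álvarez et al. (2022) | This paper |
|---|---|---|
| $R(\mathrm h_t)\le L_t(\boldsymbol\mu_t)$ | Worst case over an auxiliary set, cited dual program, elimination of a multiplier, then a pointwise inequality | Expectation of the pointwise inequality |
| First inequality in case (b) | Separate appeal to the minimax property | $g_t\ge0$ |
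| Minimax meaning of (4) | Cited; originally from the minimax theorem and Lagrange duality | Not used for the bounds; proved with one mixture of uniform distributions |
| Accumulated mistakes | Azuma's inequality, giving $2\varepsilon$ | Exponential moment of a Bernoulli variable, giving $\varepsilon$ |

The simplification consists in removing steps, and the ingredients that remain are known. The pointwise inequality $\mathrm h^{\boldsymbol\mu}(y|x)\ge\Phi(x,y)^\top\boldsymbol\mu-\varphi(\boldsymbol\mu)$ is the condition used to describe MRCs in Theorem 1 of Mazuelas et al. (2020) and of Mazuelas et al. (2023). The latter is the closest earlier work. It checks $c_x\le1$ as we do, and it integrates the inequality against a worst-case distribution to discuss when equality holds. Averaging such an inequality is the usual argument behind surrogate losses and weak duality.

The comparison of $F_t$ at the two minimizers, the norm estimates, and the martingale all occur in Álvarez et al. (2022). The comparison is also standard in regularized maximum entropy (Dudík et al., 2004). The exponential-moment argument and its constant are due to Hoeffding (1963); see also Azuma (1967).

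**Remark.** The left side of (8) does not use the optimality of $\boldsymbol\mu_t$. If $\boldsymbol\mu_t$ minimizes $F_t$ only up to an error $\eta_t$, the same proof gives Theorem 1 with $F_t(\boldsymbol\mu_t)$ in place of $R(\mathcal U_t)$ and $\beta_t+\eta_t$ in place of $\beta_t$.

## 4. Necessity of the signed term

This section shows that, with the value of $\beta_t$ in case (a), no nonnegative $\alpha_t$ can make (5) hold in general. The example uses one-hot linear features, and both minimizers are unique.

**Theorem 2.** Let $\mathcal X=\{-1,1\}$, $\mathcal Y=\{1,2\}$, and $\Phi(x,y)=x\,\mathbf e_y$. Let

$$
\mathrm p_t(1,1)=\mathrm p_t(-1,2)=\tfrac38,\qquad \mathrm p_t(-1,1)=\mathrm p_t(1,2)=\tfrac18,
$$

and take $\widehat{\boldsymbol\tau}_t=\boldsymbol\tau_t$ and $\boldsymbol\lambda_t=(\frac18,\frac18)^\top$. With $\beta_t$ as in case (a), the chain (5) holds if and only if $\alpha_t=-\frac18$. This is the value given by Theorem 1(a), whereas $\bar\alpha_t=\frac18$.

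*Proof.* Here $\boldsymbol\tau_t=(\frac14,-\frac14)^\top$. Writing $\boldsymbol\mu=(u+s,u-s)^\top$, definition (1) gives $\varphi(\boldsymbol\mu)=\max\{|u|+|s|-1,\ |u|-\frac12\}$. Hence,

$$
L_t(\boldsymbol\mu)=|u|+\max\{|s|,\tfrac12\}-\tfrac s2,\qquad F_t(\boldsymbol\mu)=L_t(\boldsymbol\mu)+\tfrac14\max\{|u|,|s|\}.
$$

Both functions are strictly increasing in $|u|$. At $u=0$, both strictly decrease for $s<\frac12$ and strictly increase for $s>\frac12$. Thus $\boldsymbol\mu_t=\boldsymbol\mu_t^\infty=(\frac12,-\frac12)^\top$, so that $\beta_t=0$, $R_t^\infty=\frac14$, and $R(\mathcal U_t)=\frac38$.

Rule (2) gives label $1$ to $x=1$ and label $2$ to $x=-1$, so $R(\mathrm h_t)=\frac14$. The chain (5) then reads $\frac14\le\frac38+\alpha_t\le\frac14$. Finally, the formulas in case (a) give $\alpha_t=-\frac18$ and $\bar\alpha_t=\frac18$. ∎

If the example is repeated at every time, the second inequality in (6) with $\bar\alpha_t$ fails by $T/4$.

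The defect lies only in how the published theorem is displayed. Its proof passes through the signed quantity in case (a) and derives the two bounds on $R(\mathrm h_t)$ separately. In a related setting with a fixed instance marginal, Segovia-Martín et al. (2023, Theorem 3.2) state the analogous bounds separately and also keep a signed term.

## 5. Conclusion

The guarantees for AMRCs follow from averaging an affine upper bound on the 0-1 loss, comparing the learning objective at two points, and bounding the fluctuations of the mistake count. This argument recovers every published bound on the error probability and the mistakes, with half the deviation term. Keeping the sign of $\alpha_t$ makes the two bounds form a valid chain.

## References

Álvarez, V., Mazuelas, S., and Lozano, J. A. Minimax classification under concept drift with multidimensional adaptation and performance guarantees. In *International Conference on Machine Learning*, PMLR 162, pp. 486–499, 2022. arXiv:2205.15942.

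Azuma, K. Weighted sums of certain dependent random variables. *Tôhoku Mathematical Journal*, 19(3):357–367, 1967.

Bondugula, K., Mazuelas, S., and Pérez, A. Efficient learning of minimax risk classifiers in high dimensions. arXiv:2306.06649, 2023.

Dudík, M., Phillips, S. J., and Schapire, R. E. Performance guarantees for regularized maximum entropy density estimation. In *Conference on Learning Theory*, 2004.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

Mazuelas, S. and Álvarez, V. Robust minimax boosting with performance guarantees. arXiv:2510.13445, 2025.

Mazuelas, S., Zanoni, A., and Pérez, A. Minimax classification with 0-1 loss and performance guarantees. In *Advances in Neural Information Processing Systems*, 2020. arXiv:2010.07964.

Mazuelas, S., Romero, M., and Grünwald, P. Minimax risk classifiers with 0-1 loss. *Journal of Machine Learning Research*, 24, 2023. arXiv:2201.06487.

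Segovia-Martín, J. I., Mazuelas, S., and Liu, A. Double-weighting for covariate shift adaptation. In *International Conference on Machine Learning*, 2023. arXiv:2305.08637.

## Appendix A. Proof of Theorem 1

*Proof.* **Inequality (8).** Fix $\boldsymbol\mu$ and $x$, and let $a_y=\Phi(x,y)^\top\boldsymbol\mu-\varphi(\boldsymbol\mu)$. By (1), $\sum_{y\in\mathcal C}a_y\le1$ for every $\mathcal C\subseteq\mathcal Y$. Taking $\mathcal C=\{y:a_y>0\}$ gives $c_x\le1$. Hence $\mathrm h^{\boldsymbol\mu}(y|x)\ge a_y$: this is trivial if $a_y\le0$, and otherwise $\mathrm h^{\boldsymbol\mu}(y|x)=a_y/c_x$. Taking expectations under any distribution $\mathrm p$,

$$
\ell(\mathrm h^{\boldsymbol\mu},\mathrm p)\le1-\mathbb E_{\mathrm p}\{\Phi(x,y)\}^\top\boldsymbol\mu+\varphi(\boldsymbol\mu). \tag{9}
$$

In particular, $R(\mathrm h_t)\le L_t(\boldsymbol\mu_t)$. Since $F_t=L_t+g_t$ is minimized at $\boldsymbol\mu_t$,

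$$
R(\mathrm h_t)+g_t(\boldsymbol\mu_t)\le F_t(\boldsymbol\mu_t)\le F_t(\boldsymbol\mu_t^\infty)=R_t^\infty+g_t(\boldsymbol\mu_t^\infty),
$$

which is (8).

**The constants.** With $\mathbf d=|\boldsymbol\tau_t-\widehat{\boldsymbol\tau}_t|$, every $\mathbf v$ satisfies

$$
(\boldsymbol\lambda_t-\mathbf d)^\top|\mathbf v|\le g_t(\mathbf v)\le(\boldsymbol\lambda_t+\mathbf d)^\top|\mathbf v|. \tag{10}
$$

In case (b), this gives $0\le g_t(\mathbf v)\le2\|\boldsymbol\lambda_t\|_\infty\|\mathbf v\|_1$, so (8) implies (5).

In case (a), add $\alpha_t=-g_t(\boldsymbol\mu_t)$ throughout (8). Then (5) follows because

$$
g_t(\boldsymbol\mu_t^\infty)-g_t(\boldsymbol\mu_t)\le g_t(\boldsymbol\mu_t^\infty-\boldsymbol\mu_t)\le\beta_t
$$

by the triangle inequality and the right side of (10). The left side of (10) gives (7).

**Accumulated mistakes.** Given the past, $Z_t=\mathbb 1\{\hat y_t\ne y_t\}$ is a Bernoulli variable with mean $r=R(\mathrm h_t)$. The function $\psi(s)=\log(1-r+re^s)$ has $\psi(0)=0$, $\psi'(0)=r$, and $\psi''=\psi'(1-\psi')\le\frac14$. Therefore,

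$$
\mathbb E\{e^{s(Z_t-r)}\mid\text{past}\}=e^{\psi(s)-rs}\le e^{s^2/8}.
$$

Successive conditioning and Markov's inequality with $s=4\varepsilon/T$ yield

$$
\mathbb P\Big\{\sum_{t=1}^T\big(Z_t-R(\mathrm h_t)\big)>\varepsilon\Big\}\le e^{Ts^2/8-s\varepsilon}=e^{-2\varepsilon^2/T}=\delta.
$$

Outside this event, summing (5) over $t$ gives (6). ∎

## Appendix B. Minimax interpretation of the learning problem

We drop the index $t$ and let $\boldsymbol\mu^*$ minimize $F$. We show that $\mathcal U$ is nonempty and that

$$
\max_{\mathrm p\in\mathcal U}\ell(\mathrm h^{\boldsymbol\mu^*},\mathrm p)=\min_{\mathrm h}\max_{\mathrm p\in\mathcal U}\ell(\mathrm h,\mathrm p)=F(\boldsymbol\mu^*). \tag{11}
$$

This result is due to Mazuelas et al. (2020, 2023). The argument below uses the classical nearest-point proof of Gordan's alternative. Its weights correspond to the dual variables of the linear program in Bondugula et al. (2023).

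*Proof.* By (9) and the definition of $\mathcal U$, we have $\ell(\mathrm h^{\boldsymbol\mu^*},\mathrm p)\le F(\boldsymbol\mu^*)$ for all $\mathrm p\in\mathcal U$. It remains to find $\mathrm q\in\mathcal U$ under which every rule has loss at least $F(\boldsymbol\mu^*)$.

Consider the triples $j=(x,\mathcal C,\boldsymbol\sigma)$ with $x\in\mathcal X$, $\emptyset\ne\mathcal C\subseteq\mathcal Y$, and $\boldsymbol\sigma\in\{-1,1\}^m$. Let $\mathrm q_j$ be the uniform distribution on $\{x\}\times\mathcal C$, and set

$$
\mathbf f_j=\mathbb E_{\mathrm q_j}\{\Phi\}-\widehat{\boldsymbol\tau}+\boldsymbol\lambda\odot\boldsymbol\sigma,\qquad b_j=1-1/|\mathcal C|.
$$

Then $F(\boldsymbol\mu)=\max_j\{\mathbf f_j^\top\boldsymbol\mu+b_j\}$. Also, $\ell(\mathrm h,\mathrm q_j)\ge b_j$ for every rule $\mathrm h$, since $\sum_{y\in\mathcal C}\mathrm h(y|x)\le1$.

Let $\mathcal J$ be the set of indices attaining the maximum at $\boldsymbol\mu^*$, and let $\mathbf v=\sum_{j\in\mathcal J}w_j\mathbf f_j$ be a convex combination of least Euclidean norm. For $j\in\mathcal J$ we have $\mathbf f_j^\top\mathbf v\ge\mathbf v^\top\mathbf v$, since otherwise a short step from $\mathbf v$ toward $\mathbf f_j$ would reduce the norm. If $\mathbf v\ne\mathbf 0$, a short step from $\boldsymbol\mu^*$ along $-\mathbf v$ would therefore reduce $F$. Hence $\mathbf v=\mathbf 0$.

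Now take $\mathrm q=\sum_{j\in\mathcal J}w_j\mathrm q_j$. Writing $\boldsymbol\sigma_j$ for the sign vector of $j$, the equality $\mathbf v=\mathbf 0$ gives

$$
\mathbb E_{\mathrm q}\{\Phi\}-\widehat{\boldsymbol\tau}=-\boldsymbol\lambda\odot\sum_{j\in\mathcal J}w_j\boldsymbol\sigma_j,
$$

so $\mathrm q\in\mathcal U$. It also gives, for every rule $\mathrm h$,

$$
\ell(\mathrm h,\mathrm q)\ge\sum_{j\in\mathcal J}w_jb_j=\sum_{j\in\mathcal J}w_j\big(\mathbf f_j^\top\boldsymbol\mu^*+b_j\big)=F(\boldsymbol\mu^*).
$$

This proves (11). The choice $\widehat{\boldsymbol\tau}=\boldsymbol\tau_t$ and $\boldsymbol\lambda=\mathbf 0$ gives the corresponding identity for $R_t^\infty$. ∎
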